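\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Online Stacking with a Few Unknown\\ Load/Unload Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items are loaded into and unloaded from $s$ stacks of capacity $h\geq 2$ at $p$ possible points, and at most $m$ items are present at a time. Olsen gave an online algorithm that avoids shifts if $m+(h-1)g\leq sh$, with the factor $g=\lceil p/2\rceil$. If the items use only $q$ of the points, then an offline algorithm can take $g=\lceil q/2\rceil$. We show that this improvement is impossible online. For every $c<(\sqrt5-1)/2\approx 0.618$, every constant $K$ and all sufficiently large $p$, no deterministic online algorithm has factor $cq+K$ for all $q$. We give a deterministic algorithm with factor $3q/4$ for every $p$, and we prove that $q/2+o(q)$ is attainable deterministically if and only if $\log p=o(q)$. For every $p$, a randomized algorithm attains $q/2+O(\sqrt q)$ with probability $0.95$ on each fixed instance. The order of the term $\sqrt q$ is optimal when $h\geq\sqrt q$ and $p\geq 2^q$.
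\end{abstract}

\section{Introduction}

Containers in a terminal, trains on dead-end tracks and vehicles in the lanes of a ferry are all stored in Last In First Out stacks. A {\em shift} occurs when an item must be moved because an item below it leaves first. Shifts can be prevented by reserving more space than the items occupy, and the question is how much.

Let the stacking area have $s$ stacks of capacity $h$, and let $m$ be the largest number of items present simultaneously. Items enter and leave at the load/unload points $0,1,\ldots,p-1$. An {\em online} algorithm must place each item before it sees the next one. Olsen~\cite{Olsen2026} presents an online algorithm that avoids shifts whenever
\begin{equation}\label{eq:condition}
m+(h-1)g\leq sh
\end{equation}
with $g=\lceil p/2\rceil$. We call $g$ the {\em factor}. Olsen shows that his factor is optimal up to an additive constant if all the points may be used. He also remarks that it can be lowered by tailoring the algorithm to the intervals that actually occur.

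We study the simplest case of this remark, where the items use only $q$ of the $p$ possible points. A terminal may, for example, be served by a few trains whose departure times become known only when their cargo arrives. If the used points were known in advance, we could renumber them and obtain the factor $\lceil q/2\rceil$. Without this knowledge, we can still keep separate stacks for each destination, which gives the factor $q-1$. We ask how much of the difference an online algorithm can recover.

\subsection{Related Work}

Avriel et al.~\cite{Avriel2000} relate stacking without shifts to the coloring of interval overlap graphs, and Wang et al.~\cite{Wang2014} analyze heuristics for minimizing the number of stacks. Olsen's algorithm colors all intervals on $p$ points with $\lceil p/2\rceil$ colors. For $p\geq4$, this number is the book thickness of the complete graph, determined by Bernhart and Kainen~\cite{Bernhart1979}. These colorings depend on the ranks of the endpoints, and in our setting the ranks among the used points are unknown. Olsen et al.~\cite{Olsen2023} treat random real endpoints by cutting the piles of patience sorting~\cite{Aldous1999} into stacks.

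Online coloring of overlap graphs has no constant competitive ratio~\cite{Demange2012}; see also~\cite{Demange2018,Pawlik2013}. That line of work compares an algorithm with the chromatic number or the clique number of the instance. Our benchmark $q/2$ is much more generous, since a family of intervals with distinct endpoints has only $q/2$ members. The best earlier lower bound that we know for our problem is $q/2-O(1)$, from Olsen's clique construction~\cite{Olsen2026}.

We borrow two further ideas. Presenting points by adaptive or random bisection is a standard device in online discrepancy, see for example~\cite{Jiang2019}. Refining dyadic intervals according to the number of points they receive is in the spirit of the q-digest of Shrivastava et al.~\cite{Shrivastava2004}.

\subsection{Contribution}

We assume $h\geq2$ throughout. Our results are the following:
\begin{itemize}
\item Deterministic online algorithms cannot keep the coefficient $1/2$. If $c<(\sqrt5-1)/2$ and $p$ is large enough in terms of $c$ and $K$, then none of them has factor $cq+K$ for all $q$ (Theorem~\ref{thm:golden}). If $q\geq7$ is given in advance and $p\geq2^q$, the factor still exceeds $4q/7-3$ (Theorem~\ref{thm:known}). Both bounds hold already for $h=2$.
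\item For every $p$, there is a deterministic online algorithm with factor $3q/4$ (Theorem~\ref{thm:bits}) and one with factor $q/2+O(\sqrt{q\log p})$ (Theorem~\ref{thm:cells}). Together with Theorem~\ref{thm:known}, this shows that $q/2+o(q)$ is attainable deterministically exactly when $\log p=o(q)$ (Corollary~\ref{cor:threshold}).
\item For every $p$, a randomized online algorithm has factor $q/2+O(\sqrt q)$ with probability $0.95$ on each fixed instance (Theorem~\ref{thm:bits}). For $p\geq 2^q$ and large $h$ and $q$, this success probability requires the factor $q/2+\Omega(\min\{h,\sqrt q\})$ (Theorem~\ref{thm:random}). The optimal randomized factor is thus $q/2+\Theta(\sqrt q)$ when $h\geq\sqrt q$ and $p\geq2^q$.
\end{itemize}

Sec.~\ref{sec:preliminaries} fixes the model. The lower bounds are proved in Sec.~\ref{sec:lower}, and the algorithms are given in Sec.~\ref{sec:algorithms}.

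\section{Preliminaries}\label{sec:preliminaries}

We use the model of~\cite{Olsen2026}. An item is an interval $[t,d]$ with integers $0\leq t<d\leq p-1$, where $t$ is its loading point and $d$ is its unloading point. An instance is a multiset of items, and a point is {\em used} if it is an endpoint of an item. Events take place in the {\em natural order}: at each point, the departing items leave first, and the new items then arrive one at a time by nonincreasing unloading point.

To avoid shifts, an algorithm must put each item either in an empty stack or on a stack that is not full and whose top item leaves no earlier than the new item. In the first case, we say that the item {\em starts} a stack. The algorithm {\em fails} if it does neither.

\begin{definition}
Fix $h$ and $p$. An online algorithm, which may depend on $s$, $h$ and $p$, has {\em factor $g$ for $q$ points} if, for every $s$, it avoids shifts on every instance that uses at most $q$ points and satisfies~\eqref{eq:condition}. A randomized algorithm has this factor {\em with probability $1-\delta$} if it avoids shifts with probability at least $1-\delta$ on each such instance.
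\end{definition}

A {\em chain coloring} assigns colors to the items online so that the items of each color arrive by nonincreasing unloading point. It gives a stacking algorithm by the rule of~\cite{Olsen2026,Olsen2023}: put the item on the partially filled stack of its color if there is one, and start a stack otherwise. Items of one color leave in reverse order of arrival, so each color has at most one partially filled stack. If at most $g$ colors are present at any time, the nonempty stacks therefore have total capacity at most $m+(h-1)g$, and the algorithm has factor $g$.

\section{Lower Bounds}\label{sec:lower}

Olsen's lower bound uses pairwise overlapping intervals and spends two points on each stack that it wastes. Our adversary does better by offering a new unloading point and watching the response. If the algorithm starts a stack, then that stack has cost only one point, and the adversary lets the item stay. If the algorithm covers another item, then it has blocked a stack. The adversary lets the covering item leave early and reuses its unloading point for loading.

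\subsection{Openings}

Let $Q$ and $L$ be integers with $p\geq2Q+2^L$. The adversary will use at most $Q$ points and perform at most $L$ bisections. The points $Q+2^L,Q+2^L+1,\ldots$ are called {\em high}, and they are introduced in increasing order. The {\em window} is an open interval, initially $(Q,Q+2^L)$. In a {\em bisection}, the adversary uses the midpoint of the window as an unloading point and then declares it {\em near} or {\em far}. The window is replaced by its upper half if the point is near, and by its lower half if the point is far. High points count as far.

The near points thus lie below the window and appear in increasing order. The far points lie above the window, and a far point created by bisection is smaller than all earlier far points. An item is called near or far according to its unloading point.

An {\em opening} is a sequence of items in natural order with loading points $0,\ldots,a-1$ and with $x$ near and $y$ far unloading points. No item leaves during an opening. When the algorithm has placed these items, we define the {\em waste}
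$$W=\sum_S\bigl(h-\text{the number of far items in }S\bigr)\enspace,$$
where the sum is over the stacks $S$ that contain a far item.

\begin{lemma}\label{lem:finish}
Consider an opening with $n$ items. Let $g\geq0$, and let $z\geq\max\{x,1\}$ be an integer with $a+y+2z\leq Q$ and $sh\geq n+z+\lceil(h-1)g\rceil$. The opening can be extended, independently of how its items were placed, to an instance that uses $a+y+2z$ points and satisfies~\eqref{eq:condition}, such that avoiding shifts requires
\begin{equation}\label{eq:finish}
g>\frac{W}{h-1}+z-2\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $t_1<\cdots<t_z$ consist of the $z-x$ points $a,a+1,\ldots$ followed by the $x$ near points. Let $e_1<\cdots<e_z$ be new high points. Present one item $[t_j,e_j]$ for each $j<z$. Then present copies of $[t_z,e_z]$ until $m=sh-\lceil(h-1)g\rceil$ items are present. Since $m\geq n+z$, this is the largest number of items ever present. The instance satisfies~\eqref{eq:condition} and uses $a+y+2z$ points.

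Suppose that the algorithm does not fail. Each of the first $z-1$ added items leaves later than all items before it, so it starts a stack. At $t_z$, all near items have left. The stacks that are then nonempty have $W+(h-1)(z-1)$ free slots, and none of these can take a copy of $[t_z,e_z]$. Hence $\lceil(h-1)g\rceil=sh-m\geq W+(h-1)(z-1)$, which implies~\eqref{eq:finish}.
\end{proof}

All our openings will have at most $h(Q+L)$ items. We can therefore fix $s$ in advance so large that the hypothesis on $sh$ holds. A deterministic algorithm with the factor under consideration then cannot fail during the opening, because every prefix of the opening is an instance satisfying~\eqref{eq:condition}.

When $q$ is fixed, we take $Q=q$ and $z=\lfloor(q-a-y)/2\rfloor$. Provided that $a+y+2\max\{x,1\}\leq q$, inequality~\eqref{eq:finish} gives
\begin{equation}\label{eq:excess}
g>\frac{q+\beta-5}{2}\enspace,\qquad\text{where}\quad\beta=\frac{2W}{h-1}-a-y\enspace.
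\end{equation}

\subsection{Deterministic Algorithms}

Against a deterministic algorithm, the adversary uses two moves at the current loading point $t$:
\begin{itemize}
\item To {\em force} a far point $f$, it presents copies of $[t,f]$ until one of them starts a stack.
\item To make a {\em test}, it presents copies of $[t,r]$, where $r$ is the midpoint of the window. It stops as soon as a copy starts a stack or is put on a stack containing exactly one item. It declares $r$ far in the first case and near in the second.
\end{itemize}
Both moves terminate because the nonempty stacks have finite capacity. Each move starts at most one stack, and we force at most one point per loading point. This gives the bound $h(Q+L)$ on the number of items.

A {\em round} takes place at the next loading point. It consists of forcing one far point and then making tests until a point is declared near. The unloading points in a round are nonincreasing, as the natural order requires. A stack is {\em good} if it contains exactly one far item, so each good stack contributes $h-1$ to $W$.

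\begin{lemma}\label{lem:good}
The following hold in an opening built from these two moves.
\begin{enumerate}
\item[(a)] The stack that receives the last copy in a test with a near outcome is good, and it receives no further item during the opening. We say that the test {\em closes} this stack.
\item[(b)] A stack started by an item with the far point $f$ stays good as long as no point $f'\leq f$ is subsequently forced.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $r$ be the tested point. The last copy is put on a single item that leaves no earlier than $r$. That item is not another copy, since the test would then have ended when it started the stack. All earlier near points are smaller than $r$, so the item is far. All later items of the opening leave after $r$ and cannot be put on this stack.

For (b), the stack initially contains one item. It cannot be used when a point larger than $f$ is forced. If a test uses it, then the outcome is near and (a) applies.
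\end{proof}

We can now prove our main lower bound.

\begin{theorem}\label{thm:golden}
Let $0<c<(\sqrt5-1)/2$ and $K\geq0$. There is a number $p_0$ such that, for all $p\geq p_0$ and $h\geq2$, no deterministic online algorithm has factor $cq+K$ for $q$ points for all $q$.
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. We first take $Q$ and $L$ to be as large as needed, and we show at the end that they can be bounded in terms of $c$ and $K$.

The adversary forces one high point at loading point $0$ and then plays in stages. Let $x_i$ and $y_i$ be the numbers of near and far points after stage $i$, with $x_0=0$ and $y_0=1$. Stage $i$ has $y_{i-1}$ rounds. These rounds force, in increasing order, the far points that exist at the beginning of the stage. Each round creates one near point, so
$$x_i=x_{i-1}+y_{i-1}\geq i\enspace,$$
and $x_i+1$ loading points have been used after stage $i$.

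At the end of stage $i$, the following stacks are good:
\begin{itemize}
\item the $x_{i-1}$ stacks closed in earlier stages;
\item the $y_{i-1}$ stacks started by forcing in stage $i$;
\item the $y_i-y_{i-1}$ stacks started by tests in stage $i$.
\end{itemize}
The first claim is Lemma~\ref{lem:good}(a). The other two follow from Lemma~\ref{lem:good}(b), because the old far points are forced in increasing order and the new far points are smaller than all the old ones. No stack is emptied during an opening, so these stacks are distinct. Hence $W\geq(h-1)(x_{i-1}+y_i)$.

The adversary could stop here and apply Lemma~\ref{lem:finish} with $z=x_i$, using $3x_i+y_i+1$ points. The assumed factor therefore gives
$$c(3x_i+y_i+1)+K>x_{i-1}+y_i+x_i-2\enspace.$$
Substituting $y_i=x_{i+1}-x_i$, we obtain
\begin{equation}\label{eq:recurrence}
(1-c)x_{i+1}+x_{i-1}<2c\,x_i+K+3\enspace.
\end{equation}

Put $\rho_i=x_{i+1}/x_i>1$ and $\varepsilon=\sqrt{1-c}-c$. We have $\varepsilon>0$ because $c^2+c<1$. For $i\geq2$, inequality~\eqref{eq:recurrence} and the inequality of arithmetic and geometric means give
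$$(1-c)\rho_i+\frac1{\rho_{i-1}}<2c+\frac{K+3}{i}
\qquad\text{and}\qquad
(1-c)\rho_{i-1}+\frac1{\rho_{i-1}}\geq2c+2\varepsilon\enspace.$$
Thus $\rho_i<\rho_{i-1}-\varepsilon$ for all $i>i_0=\lceil(K+3)/\varepsilon\rceil$. This contradicts $\rho_i>1$ no later than stage $i_0+\lceil\rho_{i_0}/\varepsilon\rceil$.

It remains to bound the length of the game. Suppose that stage $i$ has just created its $u$-th far point. The $u$ stacks started by these tests are good. Stopping at once with $z=x_i$ uses at most $(x_i+1)+(x_i+u)+2x_i$ points, so Lemma~\ref{lem:finish} gives $c(4x_i+u+1)+K>u-1$. Therefore
\begin{equation}\label{eq:length}
u<\frac{4x_i+K+2}{1-c}\enspace.
\end{equation}
Every stage thus ends, and $x_{i+1}\leq2x_i+(4x_i+K+2)/(1-c)$. This bounds $\rho_{i_0}$, then the number of stages, and then the number of points and tests needed to violate~\eqref{eq:recurrence} or~\eqref{eq:length}. All these bounds depend only on $c$ and $K$. We fix $Q$ and $L$ accordingly and let $p_0=2Q+2^L$.
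\end{proof}

The adversary above chooses $q$ during the game. A linear loss remains if the algorithm is designed for one value of $q$.

\begin{theorem}\label{thm:known}
Let $h\geq2$, $k\geq1$, $q\geq7k$ and $p\geq2q+4^k$ be integers. If a deterministic online algorithm has factor $g$ for $q$ points, then $g>(q+k-5)/2$. In particular, $g>4q/7-3$ if $q\geq7$ and $p\geq2^q$.
\end{theorem}

\begin{proof}
Take $L=2k$. Play rounds that each force a new high point, and stop as soon as $k$ tests have had the same outcome.

Suppose that this outcome is far. Then $x<k$, $a=x+1$ and $y=a+k$. Every far point has started a stack, and these stacks are good by Lemma~\ref{lem:good}(b). Hence $\beta\geq2y-a-y=k$, and $a+y\leq3k$.

Suppose that the outcome is near. Then $k$ rounds have been played, $x=k$ and $y<2k$. We now force all the far points in increasing order at $y$ further loading points, so that $a=k+y$. The $y$ new stacks and the $k$ closed stacks are good. Hence $\beta\geq2(k+y)-a-y=k$, and $a+y\leq5k$.

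In both cases $a+y+2\max\{x,1\}\leq7k\leq q$, and~\eqref{eq:excess} gives the bound. The last claim follows with $k=\lfloor q/7\rfloor$.
\end{proof}

A ship usually receives the whole load list of a port at once. This does not remove the linear loss either.

\begin{observation}\label{obs:lookahead}
Let $h\geq2$, $q\geq5$ and $p\geq2^q$. A deterministic algorithm that sees all items of the current loading point before placing them has factor greater than $(1/2+1/70)q-3$ for $q$ points.
\end{observation}

\begin{proof}
Let $k=L=\lfloor q/5\rfloor$. At each of $k$ loading points, present one item for a new high point and one for the midpoint of the window. Declare the midpoint far exactly when its item starts a stack. If this happens $u$ times, then $y=k+u$ and $x=k-u$. Each far item has started a stack, so $\beta=u$. We stop here if $u\geq k/7$.

Otherwise, present one more item for each far point, in increasing order and at $y$ further loading points. The near items lie on far items in $x$ different stacks that can take no further items, and the $y$ new items need $y$ other stacks. So the $2y$ far items occupy at least $x+y=2k$ stacks. This gives $W\geq2k(h-1)-2u$ and $\beta\geq k-6u\geq k/7$. In both cases $a+y+2\max\{x,1\}\leq5k$, and~\eqref{eq:excess} applies.
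\end{proof}

\subsection{Randomized Algorithms}

The instance must now be chosen without seeing the responses of the algorithm, so we let coin tosses decide which points are near.

\begin{theorem}\label{thm:random}
Let $p\geq2^q$, and let $\mu=\min\{h,\sqrt q\}$ exceed a sufficiently large absolute constant. No randomized online algorithm has factor $q/2+\mu/300$ for $q$ points with probability $0.95$.
\end{theorem}

\begin{proof}
Let $k=L=\lfloor\mu/32\rfloor^2$. We draw an opening at random. At each loading point, present one item for a new high point and then perform bisections, with one item for each midpoint. A fair coin declares the midpoint near or far, and a near point ends the loading at this point. Stop after $k$ bisections. If $a_0$ loading points have been used, then $a_0\leq\min\{k,x+1\}$ and $y=a_0+k-x\leq k+1$.

A last fair coin decides whether to append a {\em sweep}. A sweep has one item for each far point, in increasing order and at $y$ further loading points. In either case $a+y+2\max\{x,1\}\leq5k+2\leq q$, and we complete the instance by Lemma~\ref{lem:finish} with $g=q/2+\mu/300$.

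Let $X_j=-1$ if the item of the $j$-th bisection starts a stack, and let $X_j=1$ otherwise, including when the algorithm has failed. Let $S_{\rm near}$ and $S_{\rm far}$ be the sums of the $X_j$ over the near and the far bisections. The $j$-th coin is independent of $X_1,\ldots,X_j$ and the earlier coins. Therefore $S_{\rm near}-S_{\rm far}$ is a sum of $k$ independent uniform signs. By the central limit theorem, it is at least $\sqrt k$ with probability at least $0.15$ when $k$ is large.

Suppose that the algorithm does not fail, and let $N$ be the number of stacks containing far items after the opening. Without a sweep, we have $a=a_0$ and $N\geq a_0+\#\{j\text{ far}:X_j=-1\}$, so
$$2N-a-y\geq-S_{\rm far}\enspace.$$
With a sweep, we have $a\leq x+1+y$. A near item with $X_j=1$ lies on a far item, and its stack takes no further item during the opening. The items of the sweep need $y$ other stacks. Thus $N\geq y+\#\{j\text{ near}:X_j=1\}$, and
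$$2N-a-y\geq S_{\rm near}-1\enspace.$$
If $S_{\rm near}-S_{\rm far}\geq\sqrt k$, then one of the two right-hand sides is at least $(\sqrt k-1)/2$. The last coin selects such a case with probability at least $1/2$.

The opening has at most $2k+2$ far items, so $W\geq(h-1)N-(2k+2)$. By~\eqref{eq:excess}, there is thus an event of probability at least $0.075$ on which avoiding shifts requires
$$g>\frac q2+\frac{\sqrt k}{4}-\frac{2k+2}{h-1}-3\geq\frac q2+\frac{\sqrt k}{8}-3\enspace,$$
where we used $h\geq32\sqrt k$ and $k\geq2$. This is false for large $\mu$. The distribution of the instance does not depend on the algorithm, so some fixed instance makes it fail with probability at least $0.075$.
\end{proof}

\section{Three Online Stacking Algorithms}\label{sec:algorithms}

By Sec.~\ref{sec:preliminaries}, it is enough to construct chain colorings with few colors present. Identical items arrive consecutively and can be given the same color, so we assume that the items are distinct. None of our algorithms needs to know $q$.

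\subsection{A Sliding List of Colors}

We maintain a list of positions $1,\ldots,n$ with values $v_1\leq\cdots\leq v_n$, followed by a sentinel with value $\infty$. A position is either blank or holds a color. The sentinel always holds a color, and no color is held twice. The {\em block} of a color consists of its position and the maximal run of blank positions immediately below it. Initially $n=0$.

The items are processed in {\em phases}. A phase is a nonempty group of consecutive items with the same loading point $t$, and it runs as follows:
\begin{enumerate}
\item Delete all positions with value at most $t$.
\item {\em Serve} each item $[t,d]$: take the first position $i$ with $v_i\geq d$, set $v_i=d$, and give the item the color of the block containing $i$. Our algorithms ensure that $i\leq n$.
\item {\em Slide}: move every color to the lowest position of its block. If the color of the sentinel moves, give the sentinel a new color.
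\end{enumerate}
An algorithm may also lower values, and it may insert positions that are blank or hold a new color, provided that the list stays sorted. During a phase, it may insert only below all positions served in that phase.

Write $b_i=1$ if position $i$ holds a color and $b_i=0$ otherwise. A position is lowest in its block exactly when it is the first position or follows a position holding a color. A slide therefore changes the word $b_1\cdots b_n$ to $1b_1\cdots b_{n-1}$. We think of the bits as moving up one position, and we say that $b_n$ is {\em dropped}.

\begin{lemma}\label{lem:list}
Every algorithm of this form is a chain coloring. During a phase at point $t$, at most $A+Z$ colors are present in the stacking area. Here $A$ is the number of colors inserted at a value greater than $t$, and $Z$ is the number of dropped zeros, both counted from the start of the instance through the end of the phase.
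\end{lemma}

\begin{proof}
We maintain the following invariant: if a color is held at position $j$, then its items from completed phases leave no earlier than $v_j$. Deleting, inserting and lowering preserve the invariant. A position served in the current phase stays in the same block until the slide, since insertions occur only below it. The slide thus moves a color to a position whose value is at most its old value and at most the unloading point of each item it received in the phase. So the slide also preserves the invariant.

When $[t,d]$ receives the color held at $j$, we have $d\leq v_j$. Items of that color from earlier phases leave no earlier than $d$ by the invariant, and those from the current phase do so by the natural order. Hence we have a chain coloring.

A color inserted at value $v$ only receives items that leave at or before $v$, so it can be present only if $v>t$. Every other color is created at the sentinel. Such a color can have an item only if it has left the sentinel by the end of the current phase, and a zero is dropped whenever this happens.
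\end{proof}

\subsection{Bounds That Do Not Depend on $p$}

Our first two algorithms have one phase for each loading point. They keep one position for each {\em pending} point, meaning an unloading point that has been seen but not yet reached. Both are shown in Fig.~\ref{fig:color}, and they differ only in line~4.

\begin{figure}[ht]
\begin{center}
\begin{minipage}{0.9\textwidth}
\begin{tabbing}
xxx\=xxx\=xxx\=\kill
\textbf{Algorithm color($t$, $d$)}:\\
1:\> {\bf if} there was a previous item and it was loaded before $t$ {\bf then}\\
2:\>\> slide, and delete all positions with value at most $t$\\
3:\> {\bf if} no position has value $d$ {\bf then}\\
4:\>\> choose a bit $B_d$\\
5:\>\> insert a position with value $d$ (new color if $B_d=1$, else blank)\\
6:\> {\bf return} the color of the block containing the value $d$
\end{tabbing}
\end{minipage}
\end{center}
\caption{A chain coloring that only compares points with each other.}
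\label{fig:color}
\end{figure}

\begin{theorem}\label{thm:bits}
For all $h$, $p$ and $q$, the coloring in Fig.~\ref{fig:color} gives the following factors for $q$ points.
\begin{enumerate}
\item[(a)] If the bits chosen in each phase are $1,0,1,0,\ldots$, the factor is $3q/4$.
\item[(b)] If the bits are independent and uniform, then for every $0<\delta<1$ the factor is $q/2+3\sqrt{(q/2)\ln(3/\delta)}$ with probability $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the end of the $T$-th phase, at point $t$, with $n$ pending points. The $T$ loading points are at most $t$ and the pending points exceed $t$, so $T+n\leq q$. The number $A$ is the sum of $B_d$ over the pending points $d$. Exactly $T$ bits have been dropped. Each dropped zero is one of the bits $B_d$, since a slide only introduces a one.

(a) Consider the points first seen in phase $j$, in their decreasing order of arrival. Those still pending form an initial segment, of length $n_j$ say. Those whose bits have been dropped also form an initial segment, of length $e_j$ say. Indeed, bits keep their relative order, are dropped from the top of the list and are deleted only from the bottom. We have $\sum_jn_j=n$ and $\sum_je_j\leq T$, and at most $\min\{n,T\}$ of the $n_j$ are positive. Hence
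$$A+Z=\sum_{j=1}^T\bigl(\lceil n_j/2\rceil+\lfloor e_j/2\rfloor\bigr)\leq\frac{n+T}{2}+\frac{\min\{n,T\}}{2}\leq\frac{3q}{4}\enspace.$$

(b) With $\xi_d=B_d-1/2$, we have
$$A+Z\leq\frac{n+T}{2}+\sum_{d\text{ seen}}\xi_d-\sum_{d\text{ reached}}\xi_d-\sum_{B_d\text{ dropped}}\xi_d\enspace.$$
The orders in which unloading points are seen, unloading points are reached and bits are dropped are determined by the instance alone. Each of the last three terms is therefore a partial sum of a fixed sequence of at most $q$ independent variables that are uniform on $\{-1/2,1/2\}$. By the maximal form of Hoeffding's inequality~\cite{Hoeffding1963}, the probability that some partial sum of such a sequence exceeds $\lambda$ is at most $\exp(-2\lambda^2/q)$. We take $\lambda=\sqrt{(q/2)\ln(3/\delta)}$ and a union bound over the three sequences.
\end{proof}

\subsection{A Deterministic Bound That Depends on $p$}

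The openings in Sec.~\ref{sec:lower} need exponentially many possible points. We now show that this is necessary for a linear loss. The idea is to round unloading points upwards and insert positions in pairs.

\begin{theorem}\label{thm:cells}
Let $\ell=\lceil\log_2p\rceil+1$. There is a deterministic online algorithm that has factor $q/2+8\sqrt{q\ell}+2$ for $q$ points, for all $h$ and $q$.
\end{theorem}

\begin{proof}
We maintain a partition of $\{0,\ldots,2^{\ell-1}-1\}$ into dyadic intervals called {\em cells}, starting with a single cell. When the $j$-th distinct unloading point is first seen, we {\em charge} it to the cell containing it. If that cell now has at least $\sqrt{j/\ell}$ charges and is not a single point, then the phase ends after the current item and the cell is split into two halves with no charges. Otherwise, a phase ends only when the loading point changes.

{\em The list.} At the start of a phase at $t$, after the deletions, every cell $X$ with $\max X>t$ will satisfy the following invariant. The positions with values in $X$ consist of one position for each pending point in $X$, followed by at least one {\em spare} position with value $\max X$.

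Positions are inserted only between phases, and only in {\em pairs} consisting of two adjacent positions with the same value, one blank and one with a new color. The initial cell receives one pair of spares.

An item with unloading point in $X$ is always served by a position of $X$. Indeed, the last position of $X$ has either the value $\max X$ or the unloading point of an earlier item in the phase. Serving thus keeps every position in its cell. It also preserves the property that the values in $X$ below $\max X$ are distinct pending points.

After the slide, we restore the invariant in each cell $X$ with $\max X>t$. Let $r_1<\cdots<r_u$ be its pending points. Append pairs with value $\max X$ until $X$ has at least $u+1$ positions. If its $i$-th value is below $\max X$, then its first $i$ values are distinct pending points, so $i\leq u$ and the value is at least $r_i$. We can therefore lower the first $u$ values to $r_1,\ldots,r_u$, and the remaining positions are spares. We then carry out the split, if there is one. The upper half inherits the spares, and the lower half receives one pair of spares if its maximum exceeds $t$.

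{\em The number of cells.} For a cell that is split, the sum of $\sqrt{\ell/j}$ over the indices $j$ of its charges is at least $1$. The total number $R$ of splits thus satisfies
$$R\leq\sum_{j=1}^q\sqrt{\ell/j}\leq2\sqrt{q\ell}\enspace.$$
There are $2R+1$ cells over the whole run, and each cell $X$ receives $c_X\leq\sqrt{q/\ell}+1$ charges.

Now consider the end of a phase at $t$. Suppose that $T$ loading points have been seen and that $n'$ points are pending, so $T+n'\leq q$.

{\em The bound on $A$.} A cell receives at most one pair when it is created. Each charge consumes one spare, and a further pair is added only when no spare remains. So at most $1+\lceil c_X/2\rceil\leq(c_X+3)/2$ pairs are inserted for $X$, all at the value $\max X$.

A point charged to a cell with $\max X>t$ is either pending or at most $t$, and in the latter case the cell contains $t$. Only $\ell$ dyadic intervals contain $t$. The latter points therefore number at most $\min\{q,\sqrt{q\ell}+\ell\}\leq2\sqrt{q\ell}$, and
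$$A\leq\frac{n'+2\sqrt{q\ell}+3(2R+1)}{2}\enspace.$$

{\em The bound on $Z$.} Consider the word $b_1\cdots b_n$ followed by all dropped bits, with the most recent first. A slide prepends a one to this word, and a deletion removes a prefix. We insert a pair as $10$ if the preceding bit is a zero, and as $01$ otherwise. The word then never contains two adjacent zeros. There have been at most $T+R$ phases, so $Z\leq(T+R+1)/2$.

Adding the two bounds gives $A+Z\leq q/2+8\sqrt{q\ell}+2$, and Lemma~\ref{lem:list} completes the proof.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $p=p(q)\geq q$ and $h=h(q)\geq2$. Deterministic online algorithms can attain factor $q/2+o(q)$ for $q$ points, as $q\to\infty$, if and only if $\log p=o(q)$.
\end{corollary}

\begin{proof}
If $\log p=o(q)$, we use Theorem~\ref{thm:cells}. Otherwise there is an $\varepsilon\in(0,1)$ with $p\geq2^{\varepsilon q}$ for infinitely many $q$. For large such $q$, Theorem~\ref{thm:known} applies with $k=\lfloor\varepsilon q/7\rfloor$ and gives $g>(1/2+\varepsilon/14)q-3$.
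\end{proof}

Finally, the coefficient $3/4$ in Theorem~\ref{thm:bits} is the best that a deterministic chain coloring can achieve for the number of colors present.

\begin{observation}\label{obs:chain}
Let $0<c<3/4$ and $K\geq0$, and let $p$ be sufficiently large. For every deterministic chain coloring, there are a number $q$ and an instance using $q$ points on which more than $cq+K$ colors are present simultaneously.
\end{observation}

\begin{proof}
Suppose not, and play the stages from the proof of Theorem~\ref{thm:golden} with three changes. Each move presents a single item. A tested point is far exactly when its item receives a new color. The near point that ends a round is the loading point of the next round. After stage $i$, only $x_i+y_i+2=x_{i+1}+2$ points have been used. Every color begins with a far item and is therefore still present.

The near items of earlier stages, followed by the forced items of stage $i$, have strictly increasing unloading points. They therefore have $x_{i-1}+y_{i-1}$ distinct colors. The far tests of stage $i$ create $y_i-y_{i-1}$ further colors, none of which can be given to a forced item of that stage. Thus $x_{i-1}+y_i\leq c(x_{i+1}+2)+K$, which implies
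$$(1-c)x_{i+1}+x_{i-1}<x_i+K+3\enspace.$$
This is~\eqref{eq:recurrence} with $1$ in place of $2c$. Since $2\sqrt{1-c}>1$, the same argument gives a contradiction. The length of the game is again bounded in terms of $c$ and $K$, because $u$ far tests in stage $i$ imply $u\leq c(2x_i+u+2)+K$.
\end{proof}

\section{Conclusion}

Olsen's algorithm needs about half an extra stack per possible load/unload point. We have shown that a deterministic online algorithm can manage with asymptotically half an extra stack per {\em used} point, in the sense of~\eqref{eq:condition}, exactly when the number of possible points is subexponential in the number of used points. A randomized algorithm can always do so, and its additional term of order $\sqrt q$ is necessary for tall stacks and large $p$.

We have not determined the best deterministic coefficient for unknown $q$ and unrestricted $p$. It lies between $(\sqrt5-1)/2$ and $3/4$, and Observation~\ref{obs:chain} shows that the upper bound cannot be lowered by counting the colors of a chain coloring. It also remains open whether the term $\sqrt{q\log p}$ is optimal for deterministic algorithms, and whether randomized algorithms need the term $\sqrt q$ when $h$ is fixed.

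\end{document}
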